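# How Smooth Must the Design Be in Density-Weighted Generalized Single Index Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized single-index model $\mathbb E[Y\mid X]=f(g(X))$, Saidi and Kuchibhotla estimate a density-weighted least squares coefficient on a ball of fixed radius. Their $\sqrt n$ central limit theorem needs the unknown density of $X\in\mathbb R^d$ to have $s>d$ derivatives. We determine how far this can be relaxed. Let $d\ge4$ and $s\ge1$, let $f$ have bounded variation, let $g$ be $C^2$ with one directional derivative bounded away from zero, and let the user-chosen reference density be smooth and supported in the ball. We prove that the minimax rate is $n^{-\rho+o(1)}$, where
$$\rho=\min\Big\{\frac12,\ \frac{2s+2}{d+4},\ \frac{2s+4}{d+2s+4}\Big\}.$$
For $s>s_*=\max\{d/4,\,d/2-2\}$ we construct an estimator with the same normal limit as theirs. For $1\le s<s_*$ no estimator is uniformly $\sqrt n$-consistent. The middle exponent comes from a design that oscillates along level sets which the data cannot locate. We also show that weighted sums of the responses, with weights computed from the covariates alone, cannot have worst-case mean error of order $n^{-1/2}$ unless $s\ge d/2-1$. This exceeds $s_*$ for every $d\ge5$. Our estimator uses known smoothness bounds and is not computationally efficient.

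## 1 Introduction

A single-index model describes a regression function through one scalar feature of the covariates. Saidi and Kuchibhotla (2026) study the version with a nonlinear feature,
$$Y=\mu(X)+\varepsilon,\qquad \mu=f\circ g,\qquad \mathbb E[\varepsilon\mid X]=0,$$
where the index $g$ is $C^2$ and the link $f$ has bounded variation. Their estimator, LLSIR, fits an affine function to the data in a ball, using weights $p^*(X_i)/\hat p(X_i)$. Here $p^*$ is a spherically symmetric density chosen by the user, and $\hat p$ is a kernel estimate of the covariate density $p$.

Rescale so that the ball is the unit ball, and put $\boldsymbol x=(1,x)$. The population coefficient is
$$\theta^*=Q^{-1}\int_{|x|\le1}\boldsymbol x\,\mu(x)p^*(x)\,dx,\qquad Q=\int_{|x|\le1}\boldsymbol x\boldsymbol x^\top p^*(x)\,dx .$$
Its first entry approximates $\mu$ at the center, and the others approximate a multiple of $\nabla g$. At a fixed radius, Saidi and Kuchibhotla show that LLSIR is $\sqrt n$-consistent for $\theta^*$ and asymptotically normal. As they observe, their bandwidth conditions can be met only if $p$ has $s>d$ derivatives.

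In this work we find the smoothness that the problem requires. Throughout, $d\ge4$, $s\ge1$, and
$$\rho_1=\frac{2s+2}{d+4},\qquad \rho_2=\frac{2s+4}{d+2s+4},\qquad \rho=\min\{\tfrac12,\rho_1,\rho_2\},\qquad s_*=\max\{\tfrac d4,\tfrac d2-2\}.$$
For a nondegenerate index and a smooth $p^*$ supported in the ball (Section 1.4), the minimax exponent is $\rho$. Both $\rho_1$ and $\rho_2$ exceed $1/2$ exactly when $s>s_*$, and then the limit law of LLSIR is attainable.

| Dimension $d$ | 5 | 6 | 8 | 12 | 20 |
|---|---|---|---|---|---|
| Threshold in the LLSIR theorem, $d$ | 5 | 6 | 8 | 12 | 20 |
| Necessary for covariate-only weights, $d/2-1$ | 1.5 | 2 | 3 | 5 | 9 |
| Sharp threshold, $s_*$ | 1.25 | 1.5 | 2 | 4 | 8 |

The obstruction $\rho_2$ is already present when the link is linear and known. So for $d\ge8$ an unknown, discontinuous link does not move the threshold. The obstruction $\rho_1$ is due to the unknown geometry of the level sets. It sets the threshold for $d=5,6,7$, and it is the smaller of the two exponents whenever $2s(s+1)<d+4$. For example, with $s=2$ and $d>8$ the rate is $n^{-6/(d+4)+o(1)}$.

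### 1.1 Related Work

*Density weighting.* LLSIR localizes the estimator of Newey and Ruud (2005). Delyon and Portier (2016) study the same weighting for integrals and linear functionals of a regression function. These papers give sufficient conditions for particular estimators.

*Functionals with an unknown design.* The closest lower bound is that of Robins et al. (2009), for missing data models. With nuisance functions of smoothness $\alpha$ and $s$, the $\sqrt n$ rate requires $\alpha+s\ge d/2$. Our bound $\rho_2$ is their construction with $\alpha=2$, and we claim no novelty for it. Upper bounds in this literature use higher order corrections (Robins et al., 2008), or undersmoothing on independent subsamples (Newey and Robins, 2018). We borrow both. Hou and Li (2026) study the role of design smoothness for conditional treatment effects.

In our model $\mu$ has only one derivative, in the $L^1$ sense, so this theory points to the threshold $d/2-1$. Our estimator goes below that value for every $d\ge5$. The number $d/4$ is familiar from quadratic functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995). Here it arises for a functional that is linear in $\mu$ and does not involve the density.

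*Compositional function estimation.* Juditsky, Lepski and Tsybakov (2009), Schmidt-Hieber (2020) and Wu and Maggioni (2026) estimate the composition itself. The first of these uses kernels oriented along $\nabla G$, the gradient of the inner function. Our oriented filters also draw on the parabolic decompositions of Seeger, Sogge and Stein (1991) and Candès and Donoho (2004). Our pilots are minimum distance estimators in the style of Yatracos (1985).

*Detection of hidden structure.* The bound $\rho_1$ uses the second moment method (Ingster and Suslina, 2003). As in the path detection problem of Arias-Castro et al. (2008), the task is to find a prior under which two independent draws rarely overlap. Ours must be supported on a ball of $C^2$.

### 1.2 Overview

Section 2 describes the estimator, and Section 3 gives its expansion. The main step is Theorem 3.2, which shows that a small family of linear tests locates the level sets wherever they matter. Section 4 constructs the hidden design and states the lower bounds. Proofs are in the appendices.

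### 1.3 Notation

We write $\mathcal B(x,R)$ for a closed ball and $\Omega=\mathcal B(0,2)$. The norms $\|\cdot\|_q$ and the pairing $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $\mathbb R^d$. The total variation measure of $f$ is $|Df|$. The norm of $C^s$ bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant of exponent $s-\lceil s\rceil+1$ of the highest ones.

Constants in $\lesssim$ may depend on $d,s,L,\phi$ and on fixed tuning constants. The symbol $\lessapprox$ also hides a power of $\log n$. Statements are for large $n$. The symbol $o_P$ and the phrase "with high probability" are uniform over the model.

Fix a smooth radial $\Phi:\mathbb R^d\to[0,1]$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Let $S_t$ be the convolution operator with Fourier multiplier $\Phi(t\xi)$. It satisfies $\|F-S_tF\|_\infty\lesssim t^s\|F\|_{C^s}$.

### 1.4 Setting and assumptions

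We observe $n$ independent copies of $(X,Y)$. Fix $L\ge L_0(d,s)$, where $L_0$ is large enough to accommodate the examples of Section 4.

**Assumption 1.** The model $\mathcal P_s$ consists of the laws with the following properties.

1. (Link) $f$ is right-continuous, $\|f\|_\infty\le L$ and $|Df|(\mathbb R)\le L$.
2. (Index) $g\in C^2(\mathbb R^d)$, and $|g(0)|$, $|\nabla g|$, $\|\nabla^2g\|$ are at most $L$. For some unknown unit vector $e$, $e\cdot\nabla g\ge1/L$ everywhere.
3. (Covariate density) $\|p\|_{C^s}\le L$, and $p\ge1/L$ on $\Omega$.
4. (Noise) $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[\varepsilon^2\mid X]\le L$.

We call $f\circ g$ *admissible* if items 1 and 2 hold. A $C^2$ function with nonzero gradient at a point agrees, on a small ball, with an index satisfying item 2 for some $L$. Our estimator uses no responses outside $\Omega$.

**Assumption 2.** The target is $\theta=\int\phi\mu$, where $\phi\not\equiv0$ is a known $C^\infty$ function supported in $\mathcal B(0,1)$.

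Each coordinate of $\theta^*$ has this form if $p^*$ is chosen smooth and supported in the ball. The influence function of LLSIR for that coordinate is $w(X)\varepsilon$, where $w=\phi/p$. The LLSIR theorem also allows a truncated $p^*$ and critical points of $g$ away from the center. Our upper bound does not cover those two cases.

Let $\mathcal R_n$ be the infimum of the $t$ for which some estimator satisfies $P(|\hat\theta-\theta|>t)\le1/4$ for all $P\in\mathcal P_s$.

## 2 Estimation procedure

The bias of a density-weighted estimator is the correlation between $\mu$ and the part of $p$ that the weights fail to resolve. Resolving fine scales in every direction costs too much variance. However, the fine structure of $\mu$ varies mainly across level sets. We therefore resolve fine scales only across the estimated level sets.

*Scales.* Since $d/2>s_*$, we may decrease $s$ and enlarge $L$ so that $s\le d/2$. Fix a small $\gamma>0$ and put
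$$\delta=n^{-2/(d+4)},\qquad \ell=\sqrt\delta,\qquad h_0=n^{-2/(d+2s+4)},\qquad \tau=n^{-\gamma},\qquad m=\lfloor n/\log^2n\rfloor .$$
Then $\delta\le h_0\le\ell$, and
$$\delta^{1+s}=n^{-1/2}\delta^{s-d/4}=n^{-\rho_1},\qquad h_0^{2+s}=h_0^{-d/2}/n=n^{-\rho_2}.\tag{1}$$
Let $\mathcal H=\{2^{-j}h_0:j\ge1\}\cap[\delta,1]$. For $h\in\mathcal H$ define $r_h$ by $hr_h^{d-1}=h_0^d$. For some $c>0$,
$$h\le r_h\le n^{-c}\sqrt h.\tag{2}$$
Indeed, $(r_h^2/h)^{(d-1)/2}\le h_0^d\delta^{-(d+1)/2}\le n^{-d/(d+2)+(d+1)/(d+4)}$, and this exponent is negative.

*Filters.* For $h\in\mathcal H$ and $\lambda\ge2$, let
$$\Delta_h=S_h-S_{2h},\qquad B_\lambda=S_{h/\lambda}-S_{2\lambda h}.$$
The multiplier $b_\lambda$ of $B_\lambda$ equals $1$ when $h|\xi|\in[1/\lambda,\lambda]$, and is supported where $h|\xi|\in[1/(2\lambda),2\lambda]$.

Given an index $\hat g$, let $\Pi_x$ be the orthogonal projection onto $\nabla\hat g(x)^\perp$. Let $A_{t,\lambda}F(x)$ be the value at $x$ of $F$ filtered by the multiplier $\Phi(t\Pi_x\xi)b_\lambda(\xi)$. Thus $A_{t,\lambda}$ averages $B_\lambda F$ over distance $t$ tangentially to the level set of $\hat g$. With $*$ denoting the adjoint, set
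$$A_h=A_{r_h,2},\qquad K=S_{h_0}+\sum_{h\in\mathcal H}A_h^*\Delta_h ,$$
and write $K(x,y)$ for the kernel of $K$.

*Nets and tests.* Let $\mathcal N(u,v)$ be a finite set of admissible functions that contains, for each admissible $f\circ g$, some $\bar f\circ\bar g$ with
$$\|f-\bar f\|_{L^1[-3L,3L]}\le u,\qquad\|g-\bar g\|_{L^\infty(\Omega)}\le v.$$
Step functions and the entropy bound of Kolmogorov and Tikhomirov (1959) allow $\log|\mathcal N(u,v)|\lesssim u^{-1}\log(1/u)+v^{-d/2}$. Let $\mathcal T_h$ consist of the functions
$$\psi=B_\lambda\big[\mathbf 1_E\operatorname{sign}B_\lambda(\nu_1-\nu_2)\big].$$
Here $\nu_1,\nu_2\in\mathcal N(h^2,\tau h)$, $\lambda\in\{8,8^2,\dots,8^{\lceil1/\gamma\rceil}\}$, and $E\subset\mathcal B(0,3/2)$ is a union of cubes from a fixed grid of mesh $\sqrt h$. These functions satisfy $\|\psi\|_\infty\lesssim1$ and $\int_{\Omega^c}|\psi|\lesssim1/n$. Since $d\ge4$, we have $\log|\mathcal T_h|\lessapprox(\tau h)^{-d/2}$. Put
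$$e_h=\delta(\ell^s+\delta)+n^{-1/2}(\tau h)^{-d/4}.$$

**Algorithm 1 (Density weighting along estimated level sets).** Steps 1–4 use disjoint blocks of $m$ observations. MoM denotes the median-of-means estimator (Appendix A).

1. Let $\hat p_j$ be $S_\ell$ applied to the empirical covariate measure of block $j$. With $J=\lceil4L^2\log n\rceil$, put
$$\omega=\frac{\mathbf 1_\Omega}{2L}\sum_{i=0}^J\prod_{j=1}^i\Big(1-\frac{\hat p_j}{2L}\Big).$$
Form three independent copies $\omega_0,\omega_1,\omega_2$.
2. Choose $\tilde\mu\in\mathcal N(\delta,\delta)$ to minimize $\max_\psi|\operatorname{MoM}[\psi(X)(Y-\tilde\mu(X))]|$. The maximum is over $\psi=\mathbf 1_\Omega\operatorname{sign}(\nu_1-\nu_2)$ with $\nu_1,\nu_2\in\mathcal N(\delta,\delta)$.
3. Let $\hat I(\psi)=\langle\psi,\tilde\mu\rangle+\operatorname{MoM}[\omega_0(X)\psi(X)(Y-\tilde\mu(X))]$. Choose $\hat\mu=\hat f\circ\hat g\in\mathcal N(1/n,1/n)$ to minimize
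$$\delta^{-1}\|\hat\mu-\tilde\mu\|_{L^1(\Omega)}+\max_{h\in\mathcal H}\max_{\psi\in\mathcal T_h}e_h^{-1}|\hat I(\psi)-\langle\psi,\hat\mu\rangle|.$$
4. Build $K$ from $\hat g$. Fix a smooth $\chi_0$ supported in $\Omega$ and equal to $1$ on the unit ball. Put
$$\hat\zeta(x)=\frac1m\sum_jK(x,X_j)\chi_0(X_j)\omega_2(X_j)-K\chi_0(x),\qquad \hat w=\phi\,\omega_1(1-\hat\zeta).$$
5. Let $\mathbb P'$ be the empirical measure of the remaining $n-O(n/\log n)$ observations. Return
$$\hat\theta=\langle\phi,\hat\mu\rangle+\mathbb P'[\hat w(X)(Y-\hat\mu(X))].$$

## 3 Asymptotics of the Estimator

Assumptions 1 and 2 are in force, with $d\ge4$, $1\le s\le d/2$, and $\gamma$ small enough in terms of $d$ and $s$. We begin with the guarantee for the pilot.

**Lemma 3.1 (Pilot).** *With high probability, $\|\mu-\hat\mu\|_{L^1(\Omega)}\lessapprox\delta$ and $|\langle\psi,\mu-\hat\mu\rangle|\lessapprox e_h$ for all $h\in\mathcal H$ and $\psi\in\mathcal T_h$.*

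The direction of $\nabla g$ cannot be learned where the link is nearly flat. The next result is deterministic. It shows that passing the tests nevertheless makes the oriented filters accurate.

**Theorem 3.2 (Alignment).** *For any admissible $\mu=f\circ g$ and $\hat\mu=\hat f\circ\hat g$, any $h\in\mathcal H$, and $A_h$ built from $\hat g$,*
$$\big\|(B_2-A_h)[\phi(\mu-\hat\mu)]\big\|_1\lesssim r_h^2+\max_{\psi\in\mathcal T_h}|\langle\psi,\mu-\hat\mu\rangle|.$$

The tests know the index only to accuracy $\tau h$, which can be far larger than $r_h^2$. The proof shows that this discretization causes only a small *relative* error on the region where the two indices disagree, and removes that error by iteration.

**Theorem 3.3 (Error expansion).** *Uniformly over $\mathcal P_s$,*
$$\hat\theta-\theta=\frac1n\sum_{i=1}^nw(X_i)\varepsilon_i+o_P\Big(n^{-1/2}+n^{\gamma d}\big(n^{-\rho_1}+n^{-\rho_2}\big)\Big).$$

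**Corollary 3.4 (Central limit).** *If $s>s_*$ and $\gamma$ is small enough, then $\sqrt n(\hat\theta-\theta)\overset d\to N(0,\mathbb E[w(X)^2\varepsilon^2])$ under every $P\in\mathcal P_s$.*

*Proof.* Both $\rho_1$ and $\rho_2$ exceed $1/2$, so the remainder is $o_P(n^{-1/2})$. ∎

Applying the expansion to each coordinate of $\theta^*$ gives the joint limit law of LLSIR.

## 4 Example: a design that follows hidden level sets

Fix a smooth density $p_0$ that is supported in $\mathcal B(0,3)$ and equal to a positive constant on $\Omega$. The Fourier transform of $\phi$ is not identically zero. Hence there are a unit vector $e$ and $\chi\in C_c^\infty(\mathbb R)$ with $|\chi|\le1$ and
$$\int\phi(x)\chi(e\cdot x)\,dx=4c_0>0.$$

Fix a large integer $M$. In this section $h\to0$ is a free parameter. Put $r=h^{(1-1/M)/2}$ and $t_l=r^{l/M}$ for $0\le l\le M$. Let $\varsigma$ be smooth, supported in $(-2,2)^d$, and equal to $1$ on $[-1,1]^d$. With independent $\xi_{l,k}$ uniform on $[-1,1]^d$, define
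$$g(x)=e\cdot x+c_1\sum_{l=0}^{M-1}t_l^2\sum_{k\in\mathbb Z^d}\xi_{l,k}\cdot\Big(\frac x{t_l}-k\Big)\,\varsigma\Big(\frac x{t_l}-k\Big).\tag{3}$$
The $j$th derivatives of level $l$ are at most $C_jc_1t_l^{2-j}$. Choose the constant $c_1$ so small that

- $\|\nabla^2g\|\le1/2$ and $|\nabla g-e|\le1/2$;
- the gradient of level $l$ is at most $t_l/2$;
- $\int\phi\,\chi(g)\ge3c_0$.

Let $U$ be independent and uniform on $[0,2\pi]$. For a small constant $c$, put $a=ch$, $\eta=ch^s$, and
$$V=\cos(g/h+U),\qquad p=\frac{p_0(1+\eta V)}{Z},\qquad \mu=\frac{a\chi(g)V}{1+\eta V},\tag{4}$$
where $Z$ normalizes $p$. Given $U$, the function $\mu$ is a Lipschitz function of $g$. The product $\mu p$ oscillates about zero, whereas $\mu$ has a local average of size $a\eta$.

For two independent draws, define the overlaps
$$R=\int p_0V_1V_2,\qquad R'=\int p_0\chi(g_1)\chi(g_2)V_1V_2,\qquad \Xi=|R|+|R'|.$$

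**Proposition 4.1 (Overlap).** *For every $0<\kappa<d/2$ there is an $M$ such that $\mathbb E\exp(h^{-\kappa}\Xi)\to1$ as $h\to0$.*

Independent signs on all $h^{-d}$ cubes of side $h$ would give overlaps of order $h^{d/2}$. Thus a wave with a $C^2$ phase can be almost as hard to detect as an unstructured signal of the same wavelength.

**Theorem 4.2 (Minimax rate).** *Under Assumptions 1 and 2, with $d\ge4$ and $s\ge1$, we have $\mathcal R_n=n^{-\rho+o(1)}$. In particular, no estimator is uniformly $\sqrt n$-consistent if $1\le s<s_*$.*

The lower bound uses only Lipschitz links and binary responses, so jumps in the link do not change the exponent. The same example limits all estimators of the form $\sum_iW_i(X_1,\dots,X_n)Y_i$. LLSIR has this form for any density estimate computed from the covariates.

**Theorem 4.3 (Weights that ignore the responses).** *Under the assumptions of Theorem 4.2,*
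$$\inf_W\sup_{P\in\mathcal P_s}\mathbb E\Big|\sum_iW_i(X_1,\dots,X_n)Y_i-\theta\Big|\ge n^{-\frac{2s+2}{d+2s+2}-o(1)}.$$
*This is polynomially larger than $n^{-1/2}$ when $s<d/2-1$.*

## 5 Conclusion

For $d\ge5$, a nondegenerate $C^2$ index, and a smooth reference density supported in the ball, the condition $s>d$ can be replaced by $s>\max\{d/4,d/2-2\}$. It cannot be lowered further in the minimax sense. Weights computed from the covariates alone do not reach this threshold in mean error.

We have not settled the boundary case $s=s_*$, the exact rate for $s<1$, or the effect of a smoother index. It also remains open whether the threshold can be reached in polynomial time.

## Appendix A. Preliminaries

*Median of means.* Consider $N$ statistics of one observation, each with variance at most $\sigma^2$. Split $m$ observations into $\lceil8\log(nN)\rceil\le m/2$ groups, and take the median of the group means. With probability at least $1-1/n$, all $N$ errors are at most $C\sigma\sqrt{\log(nN)/m}$ (Lugosi and Mendelson, 2019, Theorem 2, and a union bound). Algorithm 1 applies this separately to each finite family. The condition on the number of groups holds for small $\gamma$.

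*Thin slabs.* Let $f\circ g$ be admissible, and let $\mathcal B$ be a ball of radius $R_0\ge1$. Integrating along lines parallel to $e$ shows that $g$ maps Lebesgue measure on $\mathcal B$ to a measure with density $\lesssim R_0^{d-1}$. By Tonelli's theorem,
$$\int_{\mathcal B}|Df|\big([g(x)-t,g(x)+t]\big)\,dx\lesssim R_0^{d-1}t.\tag{5}$$
Saidi and Kuchibhotla use the same device for their localization bias. It shows that $\mathcal N(u,v)$ is a $C(u+v)$-net in $L^1(\Omega)$. It also shows that translating $\phi\mu$ by $y$ changes it by $O(|y|)$ in $L^1$. Therefore
$$\|(I-S_t)(\phi\mu)\|_1\lesssim t.\tag{6}$$

*Local operators.* Call an operator with kernel $k$ *$r$-local* if, for every $N$ and all $u\ge0$,
$$\sup_x\int_{|x-y|\ge ur}|k(x,y)|\,dy+\sup_y\int_{|x-y|\ge ur}|k(x,y)|\,dx\le C_N(1+u)^{-N}.$$
Such an operator and its adjoint are bounded on every $L^q$. Its *symbol* at $x$ is $\xi\mapsto\int k(x,y)e^{i\xi\cdot(y-x)}dy$.

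**Lemma A.1 (Oriented filters).** *Let $h\in\mathcal H$ and $r=r_h$, and fix $\lambda$ and $t/r\ge1$. Then $B_\lambda$ and $A_{t,\lambda}$ are $r$-local. Moreover, $K$ has norm $\lessapprox1$ on $L^2$ and $L^\infty$, and $\sup_x\|K(x,\cdot)\|_2\lessapprox h_0^{-d/2}$.*

*Proof.* The claim for $B_\lambda$ follows from $h\le r$. Let $\hat u=\nabla\hat g/|\nabla\hat g|$. Rescale frequencies by $h$ along $\hat u(x)$ and by $r$ across it. The symbol of $A_{t,\lambda}$ then has bounded support and bounded derivatives, so
$$|k(x,y)|\le\frac{C_N}{hr^{d-1}}\Big(1+\frac{|\hat u(x)\cdot(y-x)|}h+\frac{|y-x|}r\Big)^{-N}.$$
Since $\hat u$ is Lipschitz and $r^2\le h$, the same bound holds with $\hat u(y)$ in place of $\hat u(x)$ and $N/2$ in place of $N$. Integration gives locality.

It follows that $\|k(\cdot,x)\|_2^2\le\|k(\cdot,x)\|_\infty\|k(\cdot,x)\|_1\lesssim h_0^{-d}$. The claims for $K$ follow by summing over the $O(\log n)$ scales. ∎

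**Lemma A.2 (Vanishing on the normal line).** *Let $T$ be $r$-local with $r\le1$, let $\mu=f\circ g$ be admissible, and let $E\subset\Omega$. If the symbol of $T$ at each $x\in E$ vanishes on the line $\mathbb R\nabla g(x)$, then $\int_E|T\mu|\lesssim r^2$.*

*Proof.* The image of the measure $k(x,y)dy$ under $y\mapsto\nabla g(x)\cdot(y-x)$ has zero Fourier transform. Hence $k(x,\cdot)$ annihilates $y\mapsto f(g(x)+\nabla g(x)\cdot(y-x))$, and
$$|T\mu(x)|\le\int|k(x,y)|\,|Df|\big([g(y)-L|x-y|^2,\ g(y)+L|x-y|^2]\big)\,dy.$$
Split into $|x-y|\le r$ and the shells $2^{j-1}r<|x-y|\le2^jr$. Integrate first in $x$, then apply (5). The $j$th piece is at most $C_N2^{-jN}2^{j(d+1)}r^2$, which is summable. ∎

**Lemma A.3 (Reciprocal density).** *Let $q=S_\ell p$ and $\bar\omega=\mathbb E\omega$. Uniformly on $\Omega$, $\bar\omega=1/q+O(1/n)$ and $\operatorname{Var}\omega(x)\lessapprox\delta^2$. For nonrandom $F$, $\operatorname{Var}\langle F,\omega\rangle\lesssim\|F\|_2^2/m$.*

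*Proof.* Since $\|q-p\|_\infty\lesssim\ell^s$, we have $1/(2L)\le q\le2L$ on $\Omega$. Independence gives $\bar\omega=q^{-1}\{1-(1-q/2L)^{J+1}\}$, which proves the first claim.

Next, $\operatorname{Var}\hat p_j(x)\lesssim(m\ell^d)^{-1}\lessapprox\delta^2$. Hence $\mathbb E(1-\hat p_j(x)/2L)^2\le\varrho^2$ for a constant $\varrho<1$. The function $\omega$ is affine in $\hat p_j$. Its slope $\beta_j$ is independent of $\hat p_j$ and satisfies $\mathbb E\beta_j(x)^2\lesssim\varrho^{2j}$. The Efron–Stein inequality over the blocks gives
$$\operatorname{Var}\omega(x)\le\sum_j\mathbb E\beta_j(x)^2\operatorname{Var}\hat p_j(x),\qquad\operatorname{Var}\langle F,\omega\rangle\le\frac Lm\sum_j\mathbb E\|S_\ell(F\beta_j)\|_2^2 .$$
Both bounds follow. ∎

## Appendix B. Proofs of key results

### B.1 Proof of Lemma 3.1

In Step 2, all median-of-means errors are $\lessapprox\delta^{-d/4}n^{-1/2}=\delta$ with high probability. Let $\nu$ be a net point within $C\delta$ of $\mu$ in $L^1(\Omega)$. The criterion is $\lessapprox\delta$ at $\nu$, and hence at $\tilde\mu$. Testing with $\mathbf 1_\Omega\operatorname{sign}(\nu-\tilde\mu)$ gives $\int_\Omega|\nu-\tilde\mu|p\lessapprox\delta$. Thus $\|\mu-\tilde\mu\|_{L^1(\Omega)}\lessapprox\delta$.

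Condition on $\tilde\mu$ and $\omega_0$. The quantity estimated by $\hat I(\psi)$ differs from $\langle\psi,\mu\rangle$ by at most
$$C\int_\Omega|\mu-\tilde\mu|\,|p\omega_0-1|+C/n.$$
By independence, Lemma A.3 and Markov's inequality, this is $\lessapprox\delta(\ell^s+\delta)$ with high probability. Likewise the variances in Step 3 are $\lesssim\int\omega_0^2\lessapprox1$. So $|\hat I(\psi)-\langle\psi,\mu\rangle|\lessapprox e_h$ for all $h$ and $\psi\in\mathcal T_h$.

The criterion of Step 3 is therefore $\lessapprox1$ at a net point within $C/n$ of $\mu$, and hence at $\hat\mu$. The triangle inequality completes the proof. ∎

### B.2 Proof of Theorem 3.2

Write $r=r_h$ and $e_*=\max_{\psi\in\mathcal T_h}|\langle\psi,\mu-\hat\mu\rangle|$. Let $\vartheta(x)$ be the sine of the angle between $\nabla g(x)$ and $\nabla\hat g(x)$. It is Lipschitz. For $i\ge0$ put
$$E_i=\{x:\ |x|\le\tfrac32-2^{-i-1},\ \vartheta(x)\ge2^{-i-2}h/r\},\qquad N(i,\lambda)=\int_{E_i}\big(|B_\lambda\mu|+|B_\lambda\hat\mu|\big).$$
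Only boundedly many $i$ and $\lambda$ will occur. By (2), $h/r$ is polynomially larger than $\sqrt h$, so $E_{i+1}$ contains the $\sqrt{dh}$-neighborhood of $E_i$. Also $\sqrt h$ is polynomially larger than $r$. Hence, for $r$-local $T$,
$$\int_{E_i}|TF|\lesssim\int_{E_{i+1}}|F|+\|F\|_\infty/n.\tag{7}$$
Note that $1/n\le h^2\le r^2$.

**Step 1: only the misaligned region matters.** Let $T=B_2-A_h$ have kernel $k$. Let $T_j$ have kernel $k(x,y)(y_j-x_j)/r$, which is also $r$-local. A Taylor expansion of $\phi$ gives
$$\Big\|T(\phi\mu)-\phi\,T\mu-r\sum_j\partial_j\phi\,T_j\mu\Big\|_1\lesssim r^2,$$
since the remainder vanishes unless $x$ or $y$ lies in the unit ball.

The symbol of $T$ is $(1-\Phi(r\Pi_x\xi))b_2(\xi)$. If $\vartheta(x)<h/(4r)$, it vanishes on a neighborhood of $\mathbb R\nabla g(x)$. So do the symbols of the $T_j$, which are multiples of its derivatives. Lemma A.2 bounds the contribution of $\mathcal B(0,1)\setminus E_0$ by $Cr^2$.

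On $E_0$ use $T=TB_4$, $T_j=T_jB_4$ and (7). For $\hat\mu$ the first argument applies at every point. Therefore
$$\|T[\phi(\mu-\hat\mu)]\|_1\lesssim r^2+N(1,4).\tag{8}$$

**Step 2: misaligned functions cannot cancel.** Let $A=A_{t,\lambda}$ with $t=2^{i+4}\lambda r$, and write
$$B_\lambda\mu=A\mu+(B_\lambda-A)\hat\mu+(B_\lambda-A)B_{2\lambda}(\mu-\hat\mu).$$
Suppose that $x\in E_i$, $\xi\in\mathbb R\nabla g(x)$ and $b_\lambda(\xi)\ne0$. Then $t|\Pi_x\xi|=t\vartheta(x)|\xi|\ge2$, so the symbol of $A$ vanishes at $\xi$. The symbol of $B_\lambda-A$ vanishes on $\mathbb R\nabla\hat g(x)$.

Lemma A.2 thus bounds the first two terms, and (7) bounds the third. Exchanging the roles of $\mu$ and $\hat\mu$ and adding, we obtain
$$N(i,\lambda)\lesssim r^2+\int_{E_{i+1}}|B_{2\lambda}(\mu-\hat\mu)|.\tag{9}$$

**Step 3: discretization causes a small relative error.** Let $\nu_1=\bar f\circ\bar g\in\mathcal N(h^2,\tau h)$ approximate $(f,g)$. We claim that
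$$\int_{E_{i+2}}|B_{2\lambda}(\mu-\nu_1)|\lesssim h^2+\tau\int_{E_{i+3}}|B_{8\lambda}\mu|.\tag{10}$$
Replacing $\bar f$ by $f$ costs $O(h^2)$. On $\mathcal B(0,3/2)$, the Hessian bounds and $|g-\bar g|\le\tau h$ give $|\nabla g-\nabla\bar g|\lesssim\sqrt{\tau h}\le\tau$. For $x$ in this ball, define the affine map
$$\Gamma_x(y)=y+\frac{\nabla g(x)}{|\nabla g(x)|^2}\Big[\frac{\bar g(x)-g(x)}h+(\nabla\bar g(x)-\nabla g(x))\cdot y\Big].$$
Its coefficients are within $C\tau$ of those of the identity. It matches the first-order Taylor polynomials of the two indices, so
$$|g(x+h\Gamma_x(y))-\bar g(x+hy)|\lesssim h^2(1+|y|^2).$$

Write $B_{2\lambda}F(x)=\int b(y)F(x+hy)dy$, where $b$ is a fixed Schwartz function. Let $b_x$ be $b$ minus the density of the image of $b(y)dy$ under $\Gamma_x$. Applying (5) to $f\circ\bar g$ for each $y$ shows that
$$B_{2\lambda}(\mu-f\circ\bar g)(x)=\int b_x(y)\mu(x+hy)\,dy$$
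up to an error $O(h^2)$ in $L^1(\mathcal B(0,3/2))$.

By the mean value theorem, $|b_x(y)|\le C_N\tau(1+|y|)^{-N}$. The Fourier transform of $b_x$ is supported in $1/(8\lambda)\le|\xi|\le8\lambda$. So the last integral is $\tau$ times an $r$-local operator applied to $B_{8\lambda}\mu$, and (7) gives (10). The same bound holds for $\hat\mu$ and its approximant $\nu_2$.

**Step 4: iteration.** Let $E$ be the union of the grid cubes that meet $E_{i+1}$, so that $E\subset E_{i+2}$. Put $\sigma=\mathbf 1_E\operatorname{sign}B_{2\lambda}(\nu_1-\nu_2)$ and
$$\Lambda=\int_E\big(|B_{2\lambda}(\mu-\nu_1)|+|B_{2\lambda}(\hat\mu-\nu_2)|\big).$$
Then
$$\int_E|B_{2\lambda}(\mu-\hat\mu)|\le\langle\sigma,B_{2\lambda}(\nu_1-\nu_2)\rangle+\Lambda\le\langle B_{2\lambda}\sigma,\mu-\hat\mu\rangle+2\Lambda .$$
If $2\lambda\in\{8,\dots,8^{\lceil1/\gamma\rceil}\}$, then $B_{2\lambda}\sigma\in\mathcal T_h$. With (9) and (10), this yields
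$$N(i,\lambda)\lesssim r^2+e_*+\tau N(i+3,8\lambda).$$
Start from $(i,\lambda)=(1,4)$ and iterate $\lceil1/\gamma\rceil$ times. Since $N\lesssim1$ and $\tau^{\lceil1/\gamma\rceil}\le1/n$, we get $N(1,4)\lesssim r^2+e_*$. Now apply (8). ∎

### B.3 Proof of Theorem 3.3

Condition on $\hat\mu$, on the event of Lemma 3.1. Put
$$D=\mu-\hat\mu,\qquad F=\phi D,\qquad\zeta=\chi_0(p/q-1).$$
Then $\|F\|_1+\|F\|_2^2\lessapprox\delta$, $\|\zeta\|_{C^s}\lesssim1$ and $\|\zeta\|_\infty\lesssim\ell^s$. Lemmas A.1 and A.3, with the law of total variance, give
$$\|\mathbb E\hat\zeta-K\zeta\|_\infty\lessapprox\frac1n,\qquad\operatorname{Var}\hat\zeta(x)\lessapprox\frac{h_0^{-d}}n,\qquad\operatorname{Var}\langle G,\hat\zeta\rangle\lessapprox\frac{\|G\|_2^2}n\tag{11}$$
for nonrandom $G$. Decompose the error as
$$\begin{aligned}\hat\theta-\theta={}&\mathbb P'[w\varepsilon]+(\mathbb P'-P)[(\hat w-w)\varepsilon+\hat wD]\\&+\langle Fp(1-\hat\zeta),\omega_1-\bar\omega\rangle-\langle Fp\bar\omega,\hat\zeta-\mathbb E\hat\zeta\rangle+\langle F,p\bar\omega(1-\mathbb E\hat\zeta)-1\rangle .\end{aligned}$$

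*The random terms.* The first term is $n^{-1}\sum_iw(X_i)\varepsilon_i+o_P(n^{-1/2})$, because only $o(n)$ observations were set aside. The functions $\omega_1$ and $\hat\zeta$ are independent, so
$$\mathbb E\|\hat w-w\|_2^2\lessapprox\ell^{2s}+\delta^2+h_0^{-d}/n.$$
By Lemma A.3 and (11), each of the next three terms has second moment $\lessapprox\delta/n+h_0^{-d}/n^2=\delta/n+n^{-2\rho_2}$.

*The bias.* Up to an error $\lessapprox1/n$, the last term is
$$\langle F,(I-K)\zeta\rangle-\langle F,\zeta K\zeta\rangle .$$
The second pairing is $\lessapprox\delta\ell^{2s}=n^{-\rho_1}$. For the first, let $h_*=\min\mathcal H\asymp\delta$. Since $B_2\Delta_h=\Delta_h$ and $S_{2h_*}(I-S_{h_*})=0$,
$$\langle F,(I-K)\zeta\rangle=\sum_{h\in\mathcal H}\langle(B_2-A_h)F,\Delta_h\zeta\rangle+\langle(I-S_{2h_*})F,(I-S_{h_*})\zeta\rangle .$$
By Theorem 3.2 and (6), this is $\lessapprox\max_hh^s(r_h^2+e_h)+\delta^{1+s}$. We bound the terms using (1):

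- $h^sr_h^2\le h_0^{s+2}=n^{-\rho_2}$, because $s\ge2/(d-1)$.
- $h^s\delta^2\le n^{-\rho_2}$ and $h^s\delta\ell^s\le n^{-\rho_1}$, because $\delta\le h\le h_0\le\ell$.
- The term $n^{-1/2}\tau^{-d/4}h^{s-d/4}$ is at most $n^{\gamma d/4-\rho_1}$ if $s\le d/4$. If $s>d/4$ and $\gamma$ is small, it is polynomially smaller than $n^{-1/2}$. ∎

### B.4 Proof of Proposition 4.1

Let $u=g_1-g_2$, and let $u_l$ be the contribution of the levels below $l$ in (3). Thus $u_0=0$, $u_M=u$, $\|\nabla^2u_l\|\le1$ and $|\nabla u_{l+1}-\nabla u_l|\le t_l$. Put $\beta=r^{1/M}=t_{l+1}/t_l$.

Call a cube $t_l(k+[0,1]^d)$ *resonant* if it contains a point of $\mathcal B(0,3)$ at which $|\nabla u_l|\le2t_l$. Let $N_l$ be the number of resonant cubes of level $l$. Then $N_0\lesssim1$.

**Step 1: only resonant cubes contribute.** Let $A$ be supported in $\mathcal B(0,3)$, with $j$th derivatives $O(r^{-j})$ for all $j\ge0$. Split $\int Ae^{iu/h}$ using the cutoff $\Phi(\nabla u/r)$. The part with the cutoff is $O(N_Mr^d)$.

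On the support of the other part, $|\nabla u|\ge r$. For $j\ge1$, the $j$th derivatives of $\nabla u$ are $O(r^{1-j})$. So those of the cutoff are $O(r^{-j})$, and those of $\nabla u/|\nabla u|^2$ are $O(r^{-1-j})$. Each integration by parts along this vector field gains a factor $h/r^2=h^{1/M}$. Thus this part is $O(h^N)$ for every $N$.

The same argument gives $O(h^N)$ for the phases $g_1$, $2g_1$ and $g_1+g_2$, whose gradients are at least $1/2$. Expanding the product of cosines, we find
$$\Xi\le CN_Mr^d+O(h^N).\tag{12}$$

**Step 2: a branching bound.** If $|\nabla u_{l+1}(x)|\le2t_{l+1}$, then $|\nabla u_l(x)|\le2t_l$. Hence $N_{l+1}\le\sum_QZ_Q$, summed over the resonant cubes $Q$ of level $l$. Here $Z_Q$ counts the cubes $Q'$ of level $l+1$ such that $|\nabla u_{l+1}|\le2t_{l+1}$ somewhere on $Q'\cap Q$. At most $C\beta^{-d}$ cubes $Q'$ meet $Q$.

Condition on the levels below $l$. Let $Q$ have index $k$, and fix $x'\in Q'\cap Q$. If $Q'$ is counted, then $|\nabla u_{l+1}(x')|\le Ct_{l+1}$. This gradient equals $c_1t_l\xi_{l,k}$ plus independent terms, where $\xi_{l,k}$ is the coefficient in $g_1$. The event therefore has probability $O(\beta^d)$, and $\mathbb EZ_Q\le C$.

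The variable $Z_Q$ uses only level-$l$ coefficients with $|k'-k|_\infty\le2$. So the $Z_Q$ are conditionally independent within each of the $5^d$ residue classes of $k$ modulo $5$. Apply Hölder's inequality across the classes, and $e^x\le1+2x$ on $[0,1]$. If $z\beta^{-d}$ is below a small constant, we obtain
$$\mathbb E\big[e^{zN_{l+1}}\mid\text{levels below }l\big]\le e^{CzN_l}.$$
Iterating $M$ times gives $\mathbb Ee^{zN_M}\le e^{C^{M+1}z}$ for small $h$, provided that $z\beta^{-d}\to0$.

Take $z=Ch^{-\kappa}r^d$. Then $z\beta^{-d}=Ch^{(d/2)(1-1/M)^2-\kappa}$, which tends to zero when $M$ is large. Together with (12), this proves the proposition. ∎

### B.5 Proof of Theorem 4.2

The upper bound follows from Theorem 3.3, since $\gamma$ is arbitrarily small.

For the lower bound, let $Y\in\{-1,1\}$ with $P(Y=y\mid X)=(1+y\mu(X))/2$. We use Le Cam's method in the following form. Suppose that two priors on $\mathcal P_s$ give sample laws within $1/4$ in total variation, and that their values of $\theta$ lie in two half-lines at distance $3t$. Then $\mathcal R_n\ge t$.

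**The exponent $1/2$.** Take $p=p_0$, and compare $\mu=0$ with $\mu=cn^{-1/2}\chi(e\cdot x)$. The Kullback–Leibler divergence is $O(c^2)$, and the targets differ by $4cc_0n^{-1/2}$.

**The exponent $\rho_1$.** Use the prior (4). The link is compactly supported with Lipschitz constant $O(c)$. The $j$th derivatives of $V$ are $O(h^{-j})$, so $\|\eta p_0V\|_{C^s}\lesssim c$. By Step 1 of B.4, $Z=1+O(h^N)$. Hence the prior is supported on $\mathcal P_s$ for small $c$. The same step gives
$$\theta=a\int\phi\,\chi(g)\big(V-\eta V^2+O(\eta^2)\big)=-\frac{a\eta}2\int\phi\,\chi(g)+o(a\eta)\le-c_0a\eta.\tag{13}$$

Let $P_0$ be the law with $p=p_0$ and $\mu=0$, for which $\theta=0$. The likelihood ratio of one observation with respect to $P_0$ is
$$\big(1+\eta V+ya\chi(g)V\big)/Z .$$
So the likelihood ratio $\bar{\mathcal L}$ of the mixture satisfies
$$\mathbb E_0\bar{\mathcal L}^2=\mathbb E\big(1+\eta^2R+a^2R'+O(h^N)\big)^n\le e^{O(nh^N)}\,\mathbb E\exp\big(n(a^2+\eta^2)\Xi\big).$$
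Take $h=n^{-1/(2+\kappa)}$. Since $s\ge1$, we have $n(a^2+\eta^2)\le h^{-\kappa}$. By Proposition 4.1, the total variation distance tends to zero. Hence $\mathcal R_n\gtrsim n^{-(1+s)/(2+\kappa)}$. Let $\kappa\uparrow d/2$.

**The exponent $\rho_2$** (after Robins et al., 2009). We may assume $\rho_2<1/2$. Changing the sign of $\phi$ if necessary, choose a cube on which it is bounded below by a positive constant. Divide it into cells $x_j+[0,t]^d$ with $t\asymp n^{-2/(d+2s+4)}$. Then $nt^d\lesssim1$.

Let $b\not\equiv0$ be smooth and supported in $(0,1)^d$, with $|b|\le1$ and vanishing moments of orders $0,\dots,\lceil s\rceil$. With independent uniform signs $\sigma_j$, put $b_\sigma(x)=\sum_j\sigma_jb((x-x_j)/t)$. Now set $a=ct^2$, $\eta=ct^s$, and
$$p_\pm=p_0(1\pm\eta b_\sigma),\qquad g_\pm(x)=e\cdot x+\frac{ab_\sigma(x)}{1\pm\eta b_\sigma(x)}.$$
Let $f(u)=u/8$ on $[-4,4]$, extended by constants. For small $c$ these laws belong to $\mathcal P_s$. With $\mu_0=e\cdot x/8$,
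$$\theta_\pm=\langle\phi,\mu_0\rangle+\frac a8\langle\phi,b_\sigma\rangle\mp\frac{a\eta}8\int\frac{\phi\,b_\sigma^2}{1\pm\eta b_\sigma}.$$
The middle term is $O(at^{s+1})$ by the vanishing moments. So the two priors separate $\theta$ by a multiple of $a\eta\asymp n^{-\rho_2}$.

The cell probabilities are the same under all these laws. Given the cell membership of each observation, the cells are independent. Relative to $(p_0,\mu_0)$, a cell with $N$ observations has likelihood ratio
$$\mathcal L_\pm=\frac12\sum_{\sigma=\pm1}\prod_{i=1}^N\big(1+\sigma b_i(v_i\pm\eta)\big),\qquad v_i=\frac{aY_i}{8(1+Y_i\mu_0(X_i))},$$
where $b_i=b((X_i-x_j)/t)$ and $|v_i|\le a$.

Only monomials of odd degree both in $\eta$ and in the $v_i$ survive in $\mathcal L_+-\mathcal L_-$. Thus
$$|\mathcal L_+-\mathcal L_-|\le2N(N-1)a\eta(1+a+\eta)^N,\qquad \mathcal L_-\ge(1-a-\eta)^N.$$
The $\chi^2$ divergence in the cell is therefore $\lesssim a^2\eta^2N(N-1)2^N$. Since $N$ is binomial with mean $O(nt^d)=O(1)$, its expectation is $\lesssim a^2\eta^2n^2t^{2d}$.

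Summing over the cells bounds the Kullback–Leibler divergence by $Cc^4n^2t^{d+2s+4}\lesssim c^4$. Pinsker's inequality completes the proof. ∎

### B.6 Proof of Theorem 4.3

Let $\mathcal E$ be the worst-case mean error of the given weights $W=(W_1,\dots,W_n)$. Let $\mathbb E_0$ refer to covariates drawn from $p_0$. Taking $\mu=0$ and standard Gaussian noise gives $\mathbb E_0|W|\le2\mathcal E$.

Use the prior (4) with $h=n^{-1/(1+s+\kappa)}$. Then $n\eta^2\le h^{-\kappa}/2$. Write $\mathbb E_\pi$ for the prior mean, and put
$$\mathcal L=\prod_i\frac{p(X_i)}{p_0(X_i)},\qquad\bar{\mathcal L}=\mathbb E_\pi\mathcal L,\qquad G_i=\mathbb E_\pi[\mathcal L\,\mu(X_i)].$$
As in B.5, $\mathbb E_0(\bar{\mathcal L}-1)^2\to0$. Jensen's inequality and (13) give
$$\mathcal E\ge\mathbb E_0\big|W\cdot G-\mathbb E_\pi[\mathcal L\theta]\big|\ge\mathbb E_0\big(c_0a\eta\bar{\mathcal L}-|W||G|\big)_+ .\tag{14}$$

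Using two independent draws from the prior,
$$\mathbb E_0G_i^2=\mathbb E\Big[\big(1+\eta^2R+O(h^N)\big)^{n-1}\big(a^2R'+O(h^N)\big)\Big].$$
The uniform phase $U$ gives $\mathbb ER'=0$. Also $|(1+x)^{n-1}-1|\le n|x|e^{n|x|}$. By Proposition 4.1,
$$\mathbb E_0G_i^2\lesssim na^2\eta^2\,\mathbb E\big[\Xi^2e^{h^{-\kappa}\Xi/2}\big]+nh^N\lesssim na^2\eta^2h^{2\kappa}.$$
Hence $\mathbb E_0|G|^2\lesssim(na\eta h^\kappa)^2\lesssim1$.

By Markov's inequality, with $p_0$-probability at least $1/2$ we have $\bar{\mathcal L}\ge1/2$, $|G|\le C$ and $|W|\le20\mathcal E$. Then (14) gives $2\mathcal E\ge c_0a\eta/2-20C\mathcal E$, so
$$\mathcal E\gtrsim a\eta\asymp n^{-(1+s)/(1+s+\kappa)}.$$
Let $\kappa\uparrow d/2$. ∎
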